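# Path Thresholding Revisited: A Short Proof of the Tuning-Free Property

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Vats and Baraniuk that path thresholding (PaTh) makes a sparse regression algorithm asymptotically tuning-free. The proof rests on one consequence of the normal equations: if the stopping rule accepts a support, then enlarging that support barely changes the least-squares coefficients. We keep the original sample size condition, including its constants, and slightly improve the exponent in the error probability. The solution path may depend on the noise in any way.

## 1 Introduction

A sparse regression algorithm typically returns a path of candidate supports, one for each sparsity level. Choosing among them usually requires the true sparsity or the noise variance. Vats and Baraniuk [1] proposed a rule, PaTh, that needs neither: stop at the first support whose loss cannot be reduced by a fraction $2c\log p/n$ by adding one variable. Their main theorem states that, for any constant $c>1$ and enough observations, PaTh finds the true support with high probability whenever the path contains it. Residual ratio thresholding [2] is a later rule of a similar kind for nested paths.

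The only proof of the theorem that we know of is the original one. It expands the test statistic and the variance estimate into signal, noise and cross terms, diagonalizes the signal part, and bounds the other terms one at a time. It also applies a tail bound for fixed vectors to vectors that depend on the noise through the path, so as written it treats the path as fixed.

In this paper, we work with least-squares coefficients instead. This has three benefits: (i) one deterministic inequality replaces the expansions, (ii) the sample size condition is used once, as a perfect square, and (iii) for a fixed path, a single Gaussian tail bound then excludes early stopping. The same inequality also yields a counting argument that covers all paths at once.

Sections 2 and 3 describe the model and the stopping rule. Section 4 states the theorem, Section 5 credits the ideas we use, and Section 6 concludes. The proof is in Appendix A.

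## 2 Problem Formulation

As in [1], we observe $y=X\beta^*+w$, with $X\in\mathbb R^{n\times p}$, under the following assumptions.

- **(A1)** $X$ is deterministic, and each column satisfies $\|X_j\|_2^2=n$.
- **(A2)** $w\sim\mathcal N(0,\sigma^2I)$ with $\sigma>0$.
- **(A3)** The support $S^*$ of $\beta^*$ has $k\ge1$ elements.
- **(A4)** Both $n$ and $k$ may grow with $p$.

Let $\Pi[S]$ be the orthogonal projection onto the span of the columns $X_S$, and let $\Pi^\perp[S]=I-\Pi[S]$. The loss of $S$ is $\mathcal L(S)=\|\Pi^\perp[S]y\|_2^2$. We write $\widehat\beta^S\in\mathbb R^p$ for the least-squares estimate supported on $S$. Finally, set

$$
\beta_{\min}=\min_{j\in S^*}|\beta^*_j|,\qquad
\rho=\rho_{2k}=\min_{A\supseteq S^*,\ |A|=2k}\lambda_{\min}(X_A^TX_A/n).
$$

The theorem presupposes $2k\le p$ and $\rho>0$. By (A1), $\rho\le1$.

## 3 Path Thresholding (PaTh)

Fix a constant $c>1$ and put $\tau=2c\log p>1$. We say that a set $S$ *passes* if

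$$
\mathcal L(S)-\mathcal L(S\cup\{j\})<\frac{\tau}{n}\,\mathcal L(S)\qquad\text{for all }j\notin S. \tag{1}
$$

Let $\mathsf{Alg}$ be any algorithm that returns sets $\widehat S_s=\mathsf{Alg}(y,X,s)$ with $|\widehat S_s|=s$. The output $\widehat S$ of PaTh is the first of $\widehat S_0,\widehat S_1,\dots$ that passes.

At the true support, the test (1) depends only on the direction of the residual. This gives the easier half of the analysis.

**Proposition 3.1.** *If $\tau<n$, then $S^*$ passes with probability at least $1-2p^{1-(1-k/n)c}$.*

*Proof.* The direction $U$ of $\Pi^\perp[S^*]y=\Pi^\perp[S^*]w$ is uniform on the unit sphere of a space of dimension $d=n-k$. Adding $j$ reduces the loss by the fraction $(u_j^TU)^2$, where $u_j$ is the direction of $\Pi^\perp[S^*]X_j$. The spherical cap bound [3, Lemma 2.2] states that $\mathbb P(u_j^TU\ge x)\le e^{-dx^2/2}$ for $0\le x<1$. Take $x^2=\tau/n$, and sum over $j$ and both signs. ∎

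## 4 Tuning-Free Property of PaTh

The only assumption on the algorithm is that of [1]:

- **(A5)** $\mathbb P(\mathsf{Alg}(y,X,k)=S^*)\ge1-p^{-c}$.

**Theorem 4.1.** *For every constant $c>1$ there is a constant $C$ with the following property. If (A1)–(A5) hold and*

$$
n\ge\frac{2ck\log p}{\rho_{2k}}+\frac{8\sigma c\sqrt k\log p}{\beta_{\min}\rho_{2k}^2}+\frac{8\sigma^2c\log p}{\beta_{\min}^2\rho_{2k}^2}, \tag{2}
$$

*then $\mathbb P(\widehat S=S^*)\ge1-Cp^{1-(1-\epsilon)c}$ for every $\epsilon\ge k/n$.*

Appendix A proves this by showing that, with high probability, no set of fewer than $k$ variables passes.

**Remark 4.1.** (The Original Statement) Theorem 4.1 of [1] is the case $\epsilon>k/n+\sqrt{1/k}$ and $c>1/(1-\epsilon)$. Thus the term $\sqrt{1/k}$ can be dropped. Since (2) implies $k/n\le1/\tau$, the choice $\epsilon=k/n$ bounds the error probability by $\sqrt e\,Cp^{1-c}$. This tends to zero for every $c>1$, even when $k$ stays bounded.

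**Remark 4.2.** (The Constant $C$) In [1], $c$ is a constant and $C$ is left unspecified. Our $C$ depends on $c$ alone, and $C=7$ suffices for $p\ge p_0(c)$. If the path below level $k$ is fixed, or if $c\ge2$, then $C=4$ suffices for all $p$ (Remark A.1).

## 5 Connections to Earlier Work

From [1] we keep the division into stopping at level $k$ and not stopping earlier, and the use of residual correlations to bound the decrease in loss. Lemma A.1 and inequality (7) below take the place of the calculation in equations (20)–(28) of [1]. There, the tail bound (25) for $v^Tw$ is applied with $v=\Pi^\perp[\widehat S_s]X\beta^*$, although $\widehat S_s$ is computed from $y$. Our counting step is needed only to handle this dependence.

The middle inequality in (5) is essentially the spectral bound on the submodularity ratio due to Das and Kempe [4, Lemma 2.4]. Similar estimates, and the deletion of variables with small coefficients, appear in Zhang's analysis of FoBa [5]. Proposition 3.1 is a geometric form of the Beta law for residual ratios used by Kallummil and Kalyani [2].

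Grouping supports by their overlap with $S^*$ is standard; see Wainwright [6]. Counting sets through a procedure that rebuilds them is a familiar device in combinatorics, as in Kleitman and Winston [7]. We have not seen the particular encoding below elsewhere.

## 6 Conclusions

The tuning-free property of PaTh follows from the stability of least squares at a passing set. This stability shows that stopping too early requires an unusually large noise component. It also limits the number of ways in which early stopping can occur. We have not determined whether, for noise-dependent paths, $C$ can be kept bounded as $c\downarrow1$.

## A Proof of Theorem 4.1

**Normalization.** Put $\kappa=\sqrt{k\tau/(n\rho)}$ and $u=2\sigma\sqrt{\tau/n}/(\rho\beta_{\min})$. After division by $n$, condition (2) gives

$$
1\ge\kappa^2+2\kappa u/\sqrt\rho+u^2\ge(\kappa+u)^2 .
$$

Hence $u\le1-\kappa$ and $\sqrt{\tau/n}\le\kappa<1$.

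Replace $(y,X,\beta^*,w)$ by $(y/\sigma,\,X/\sqrt n,\,\sqrt n\beta^*/\sigma,\,w/\sigma)$. This does not affect (1). Now the columns are unit vectors, $w\sim\mathcal N(0,I)$, and $X_B^TX_B\succeq\rho I$ whenever $|B\cup S^*|\le2k$. The inequality $u\le1-\kappa$ becomes

$$
\beta_{\min}\ge2\mu,\qquad\text{where }\ \mu=\frac{\sqrt\tau}{\rho(1-\kappa)}\ \text{ satisfies }\ \rho\mu^2\ge\tau. \tag{3}
$$

**Stability of passing sets.** Let $\mathcal E_0$ be the event $\|w\|_2\le\sqrt n+\sqrt\tau$. By Gaussian concentration, it fails with probability at most $e^{-\tau/2}=p^{-c}$.

**Lemma A.1.** *On $\mathcal E_0$, if $S$ passes, $S\subseteq B$ and $|B\cup S^*|\le2k$, then*

$$
\|\widehat\beta^B-\widehat\beta^S\|_2\le\mu\sqrt{|B\setminus S|}. \tag{4}
$$

*Proof.* Let $r=\Pi^\perp[S]y$ and $h=\widehat\beta^B-\widehat\beta^S$. The normal equations give $X_S^Tr=0$ and $X_B^TXh=X_B^Tr$. Adding $j$ to $S$ lowers the loss by at least $(X_j^Tr)^2$. So $X_B^TX_B\succeq\rho I$ and (1) give

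$$
\rho^2\|h\|_2^2\le\rho\|Xh\|_2^2\le\|X_B^Tr\|_2^2\le|B\setminus S|\,\tau\,\mathcal L(S)/n. \tag{5}
$$

In the special case $B=S\cup S^*$, this yields

$$
\mathcal L(S)=\mathcal L(B)+\|Xh\|_2^2\le\|w\|_2^2+\kappa^2\mathcal L(S).
$$

Hence $\mathcal L(S)/n\le(1+\kappa)^2/(1-\kappa^2)\le(1-\kappa)^{-2}$. Insert this into (5). ∎

**Early stopping requires large noise.** For a set $S$ with $|S|<k$, write

$$
T=S^*\setminus S,\qquad F=S\setminus S^*,\qquad A=S\cup S^*,\qquad m=|T|>|F|,
$$

and define

$$
Q(S)=\big\|(\Pi[A]-\Pi[S\cap S^*])w\big\|_2^2. \tag{6}
$$

We have $\Pi[A]w=X(\widehat\beta^A-\beta^*)$, and subtracting $\Pi[S\cap S^*]w$ does not change the coefficients on $T$. If $\mathcal E_0$ holds and $S$ passes, then $\|\widehat\beta^A_T\|_2\le\mu\sqrt m$ by (4), while $\|\beta_T^*\|_2\ge2\mu\sqrt m$ by (3). Therefore

$$
Q(S)\ge\rho\,\|\widehat\beta^A_T-\beta^*_T\|_2^2\ge\rho\mu^2m\ge m\tau. \tag{7}
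$$

**Counting the sets that can pass.** Let $\mathcal E$ be the event that $\mathcal E_0$ holds, $S^*$ passes, and

$$
|\widehat\beta_j^{S^*}|\ge\mu+\mu/\tau\qquad\text{for all }j\in S^*. \tag{8}
$$

Each $\widehat\beta_j^{S^*}$ is Gaussian with mean $\beta_j^*$ and variance at most $1/\rho$. By (3), condition (8) fails with probability at most $ke^{-(1-1/\tau)^2\tau/2}\le e\,p^{1-c}$.

A *code of length $m$*, for $1\le m\le k$, consists of a set $F\subseteq(S^*)^c$ with $|F|<m$ and positive integers $i_1,\dots,i_m$ with $i_\ell\le\min\{9m\tau^2,\,k-\ell+1\}$. A code specifies a backward elimination. For $J\subseteq S^*$, let

$$
d(J)=\widehat\beta^{S^*}-\widehat\beta^{F\cup J}.
$$

Start from $J_0=S^*$. At step $\ell$, rank the elements $j\in J_{\ell-1}$ by decreasing $|d_j(J_{\ell-1})|$, breaking ties by index. Delete the element of rank $i_\ell$ to obtain $J_\ell$. The *output* of the code is the random set $F\cup J_m$.

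*(a) On $\mathcal E$, every passing set $S$ with $|S|<k$ is the output of a code.*

Take $F=S\setminus S^*$ and $m=|S^*\setminus S|$. Suppose we have reached a set $J$ with $S\cap S^*\subsetneq J\subseteq S^*$, and put $B=F\cup J$. By (4), some $j\in J\setminus S$ has $|\widehat\beta_j^B|\le\mu$. Then $|d_j(J)|\ge\mu/\tau$ by (8). Since both $S^*$ and $S$ pass, (4) also gives

$$
\|d(J)\|_2\le\|\widehat\beta^{S^*}-\widehat\beta^A\|_2+\|\widehat\beta^A-\widehat\beta^S\|_2+\|\widehat\beta^S-\widehat\beta^B\|_2\le3\mu\sqrt m.
$$

So $j$ has rank at most $9m\tau^2$, and we may delete it. After $m$ steps we reach $S\cap S^*$.

*(b) For each fixed code, $Q(F\cup J_m)$ has the $\chi^2_{|F|+m}$ distribution.*

By Pythagoras,

$$
Q(F\cup J_m)=\|(\Pi[F\cup S^*]-\Pi[S^*])w\|_2^2+\sum_{\ell=1}^m\|(\Pi[J_{\ell-1}]-\Pi[J_\ell])w\|_2^2 .
$$

The first term is $\chi^2_{|F|}$. Adding a combination of the columns $X_J$ to $y$ shifts both estimates in $d(J)$ equally, so $d(J)$ depends on $w$ only through $\Pi^\perp[J]w$.

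Now fix possible values of $J_0\supset\dots\supset J_{\ell-1}=J$. The vector $\Pi^\perp[J]w$ determines whether these values occur. If they do, it also determines $J_\ell$ and all terms before the $\ell$th summand. Since $\Pi[J]w$ is independent of $\Pi^\perp[J]w$, the $\ell$th summand is $\chi_1^2$ conditionally on the earlier terms. This proves (b).

**The union bound.** Since $\sum_{f<m}\binom pf\le(p/m)^{m-1}(1+m/p)^p$, there are at most $(p/m)^{m-1}e^m(9m\tau^2)^m$ codes of length $m$. By (b) and Chernoff's bound with $2t=1-1/\tau$, the output of each has $Q\ge m\tau$ with probability at most

$$
\mathbb P(\chi^2_{2m}\ge m\tau)\le(1-2t)^{-m}e^{-tm\tau}=(\sqrt e\,\tau p^{-c})^m.
$$

Put $q=41\tau^3p^{1-c}$, and note that $9e^{3/2}<41$. Because $c>1$, there is a $p_0=p_0(c)$ such that $q\le1/2$ and $164\tau^3\le p$ for all $p\ge p_0$. For such $p$, (a) and (7) give

$$
\mathbb P\big(\mathcal E\text{ holds and some }S\text{ with }|S|<k\text{ passes}\big)\le\frac1p\sum_{m\ge1}mq^m\le\frac{4q}{p}\le p^{1-c}. \tag{9}
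$$

PaTh returns $S^*$ if $\widehat S_k=S^*$, the set $S^*$ passes, and no smaller set passes. Add (9) to the failure probabilities for (A5), $\mathcal E_0$, Proposition 3.1 and (8). The result is

$$
\mathbb P(\widehat S\ne S^*)\le2p^{-c}+2p^{1-(1-k/n)c}+(e+1)p^{1-c}\le7p^{1-(1-\epsilon)c}.
$$

With $C=\max\{7,p_0^{c-1}\}$, the claimed bound is trivial for $p<p_0$. This proves the theorem. ∎

**Remark A.1.** (Fixed Paths, or $c\ge2$) In these two cases, everything after Lemma A.1 can be replaced by one tail bound. If $\mathcal E_0$ holds and a set $S$ with $|S|<k$ passes, then (3) and (4) give

$$
\sum_{j\in T}\operatorname{sign}(\beta_j^*)\,(\beta_j^*-\widehat\beta_j^A)\ge\mu m.
$$

For fixed $S$, the left side is a centered Gaussian with variance at most $m/\rho$. The inequality therefore has probability at most $p^{-cm}$. For a fixed path, sum over its $k$ sets below level $k$. For $c\ge2$, sum over all sets, of which there are at most $(p/2)^mp^{m-1}$ for each $m$. Either sum is at most $p^{1-c}$. Together with (A5), $\mathcal E_0$ and Proposition 3.1, this gives the theorem with $C=4$.
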